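# Sharp Bounds on the Markovian Regret of Predicting Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider next-state prediction against an arbitrary class of evolution functions with Littlestone dimension $d$. For horizons $T\ge d$, the minimax Markovian regret is known to lie between $\Omega(d+\sqrt T)$ and $O(\sqrt{dT})$, and Raman, Subedi, and Tewari asked for the correct rate. We prove that every class has regret
$$\Omega\Big(\min\big\{\sqrt{dT},\ d^2+\sqrt{T\log(2d)}\big\}\Big),$$
and we construct, for each $d$, one class that attains this bound at all such horizons. Thus the rate is $\Theta(\sqrt{dT})$ for *every* class when $d\le T\le d^3$, while at much longer horizons the Littlestone dimension no longer determines it. We also find the optimal lower bound when infinitely many states have at most $K$ possible successors. In particular, $K\le 1.99^d$ gives the rate $\Theta(\sqrt{dT})$ for all $T\ge d$.

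## 1. Introduction

A discrete-time dynamical system moves through a state space $\mathcal X$ by repeatedly applying an evolution function $f:\mathcal X\to\mathcal X$. Boolean networks, cellular automata, and integer linear systems all have this form. Raman, Subedi, and Tewari (2025) introduced a learning-theoretic model for predicting such systems. A learner watches a stream $x_0,x_1,\ldots,x_T$ and guesses each state before it appears. Its *Markovian regret* compares its mistakes with those of the best rule $x_{t-1}\mapsto f(x_{t-1})$ from a class $\mathcal F\subseteq\mathcal X^{\mathcal X}$.

Write $\operatorname R_T(\mathcal F)$ for the minimax Markovian regret and $d$ for the Littlestone dimension of $\mathcal F$. For $1\le d\le T$, their main agnostic theorem gives
$$\max\Big\{\frac d{18},\frac{\sqrt T}{16\sqrt3}\Big\}\le \operatorname R_T(\mathcal F)\le d+\sqrt{dT\log T}.$$
They asked for the correct rate, and exhibited one class with regret $\Omega(\sqrt{dT})$. Their upper bound comes from online multiclass classification, so the recent theorem of Ashkezari and Ben-David (2026) improves it to $O(\sqrt{dT})$. For a general class, a gap as large as $\sqrt d$ remains. We determine how much of this gap can be closed. Our contributions are as follows.

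**(i)** For every class and horizon, we prove a lower bound of order
$$\min\big\{T,\ \sqrt{dT},\ d^2+\sqrt{T\log(2d)}\big\},$$
together with a stronger version that accounts for the number of possible successors of a state (Theorem 5).

**(ii)** We show that both versions are optimal up to universal constants, for all values of the parameters (Theorem 6). Unlike in online classification, there are classes whose regret is far below $\sqrt{dT}$.

**(iii)** We give three conditions, each of which forces the rate $\Theta(\min\{T,\sqrt{dT}\})$, and show that each has the right order (Corollary 7 and Theorem 8). We also determine the minimax regret of the three linear families whose realizable rates were studied by Raman et al. (Theorem 9).

In classification, nature obtains regret $\sqrt{dT}$ by presenting each node along a path of a Littlestone tree many times. In a dynamical system, nature must first steer the stream back to that node, and the learner can profit by anticipating the return. Our lower bounds route the stream through *hubs*, which are states on which all the remaining functions agree. Every Littlestone tree supplies hubs, because the functions below a node agree on all of its ancestors. Our matching learner shows that the profit from anticipating returns can cancel almost all of the classification regret.

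### 1.1 Related Works

The closest work is Raman et al. (2025), and we build on three of their ideas. Their $\Omega(\sqrt T)$ proof randomizes between a target state and the common prediction of two functions. Their $\Omega(d)$ proof randomizes the next instance to make it harder to guess. Their separation for Flow regret uses functions that reveal their own identity.

For online classification, Littlestone (1988) characterized realizable learnability. Ben-David, Pál, and Shalev-Shwartz (2009) proved the $\Omega(\sqrt{dT})$ bound by taking majorities over blocks of random labels, a device we also use. Daniely et al. (2011) treated multiclass problems. The matching upper bound is due to Alon et al. (2021) for binary labels, and to Ashkezari and Ben-David (2026), following Hanneke et al. (2023), for arbitrary labels. The classification lower bounds let nature choose every instance freely, so they do not transfer to our setting. The same is true of the bounds for autoregressive maps in Doron-Arad, Mehalel, and Mossel (2026). Cesa-Bianchi and Lugosi (1999) determined the regret against Markov experts for binary sequences, whereas we allow arbitrary classes and state spaces.

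## 2. Preliminaries

We write $\lesssim$, $\gtrsim$, and $\asymp$ for comparisons up to universal constants. The symbol $\log$ denotes the base-two logarithm, and $\binom d{\le k}:=\sum_{i=0}^k\binom di$.

### 2.1 Learning-to-Predict in Dynamical Systems

A randomized learner $\mathcal A$ knows $\mathcal F$ and $T$. In round $t\in[T]$, it uses $x_{<t}=(x_0,\ldots,x_{t-1})$ to produce a prediction $\hat x_t$, and then observes $x_t$. We call a correct prediction a *hit*. In terms of hits, the minimax Markovian regret is
$$\operatorname R_T(\mathcal F):=\inf_{\mathcal A}\sup_{x_0,\ldots,x_T}\left(\max_{f\in\mathcal F}\sum_{t=1}^T\mathbb 1\{f(x_{t-1})=x_t\}-\mathbb E\sum_{t=1}^T\mathbb 1\{\hat x_t=x_t\}\right).$$
Enlarging $\mathcal F$ cannot decrease this quantity. To bound it from below, it suffices to give a random stream, independent of the learner's randomness, on which every learner has large expected regret.

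### 2.2 Combinatorial dimensions

**Definition 1 (Littlestone dimension; Littlestone, 1988; Daniely et al., 2011).** Consider a complete binary tree whose internal nodes and edges are labeled by states, with distinct labels on the two edges leaving each node. The class $\mathcal F$ *shatters* the tree if, for each root-to-leaf path, some $f\in\mathcal F$ maps the label of every internal node on the path to the label of the edge taken from it. The dimension $\operatorname L(\mathcal F)$ is the supremum of the depths of shattered trees.

Given a shattered tree, we fix one such function for each leaf and call these the *leaf functions*. They are pairwise distinct, so $\operatorname L(\mathcal F)\le\log|\mathcal F|$.

The *projection* of $\mathcal F$ at $x$ is $\mathcal F(x):=\{f(x):f\in\mathcal F\}$, and $K_{\mathcal F}:=\sup_x|\mathcal F(x)|$.

**Definition 2 (Hub).** A state $z$ is a *hub* of a class $\mathcal G$ if $|\mathcal G(z)|=1$.

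**Definition 3 (Limiting projection size).** Let $\kappa_{\mathcal F}$ be the least integer $K$ such that $|\mathcal F(x)|\le K$ for infinitely many states $x$. If there is no such integer, as happens when $\mathcal X$ is finite, let $\kappa_{\mathcal F}=\infty$.

On an infinite state space, $\kappa_{\mathcal F}\le K_{\mathcal F}$. Projection sizes enter our bounds through
$$r(d,K):=\min\Big\{k\ge0:\ K\tbinom d{\le k}\ge2^d\Big\},\qquad r(d,\infty):=0.$$
This is the least radius at which $K$ Hamming balls have enough total volume to cover $\{0,1\}^d$. It is nonincreasing in $K$.

## 3. Warmup: Routing Through Hubs

All of our lower bounds follow from one lemma.

**Lemma 4 (Routing).** Suppose $\mathcal G\subseteq\mathcal F$ has $\operatorname L(\mathcal G)\ge k\ge1$ and at least $h\ge0$ hubs. The following hold for every $T\ge1$.

- (i) If $h\ge22$, then $\operatorname R_T(\mathcal F)\gtrsim\min\{T,\sqrt{kT},kh\}$.
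- (ii) If $\beta\ge1$ and $\min\{K_{\mathcal G},2^k\}\le\beta(h+1)$, then $\operatorname R_T(\mathcal F)\gtrsim\min\{T/\beta,\sqrt{kT/\beta}\}$.

We outline the argument here and give the proof in Appendix A. Nature visits each of $k$ nodes $n$ times, and the comparator gains about $\sqrt n$ hits on the learner at each node. Between visits, nature moves to a random hub. From there it flips a coin between the current node and the common prediction of $\mathcal G$, a step that gives the learner no advantage.

Each move to a random hub gives the learner an advantage of about $1/h$. Nature can therefore afford $n\asymp h^2$ visits, which yields (i). For (ii), nature also includes every prediction of $\mathcal G$ among the destinations of this move. The learner's advantage disappears, and the stream slows down by a factor $O(\beta)$.

## 4. Minimax Rates for Markovian Regret

### 4.1 The Optimal Lower Bound

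Define
$$\Psi(T,d,K):=\min\Big\{T,\ \sqrt{dT},\ d^2+\sqrt{T\big(\log(2d)+r(d,K)\big)}\Big\}.$$

**Theorem 5 (Minimax Markovian Regret).** For every $\mathcal F\subseteq\mathcal X^{\mathcal X}$ with $1\le d=\operatorname L(\mathcal F)<\infty$ and every $T\ge1$,
$$\Psi(T,d,\kappa_{\mathcal F})\ \lesssim\ \operatorname R_T(\mathcal F)\ \lesssim\ \min\{T,\sqrt{dT}\}.$$
In particular, every such class satisfies $\operatorname R_T(\mathcal F)\gtrsim\min\{T,\sqrt{dT},\,d^2+\sqrt{T\log(2d)}\}$.

The proof is in Appendix B. The upper bound is a direct consequence of Ashkezari and Ben-David (2026). Our contribution is the lower bound, together with the following converse.

**Theorem 6 (Tightness).** For every $d\ge1$ and $K\in\{1,2,\ldots\}\cup\{\infty\}$, there is a class $\mathcal F$ on a countably infinite state space with $\operatorname L(\mathcal F)=d$, $\kappa_{\mathcal F}\le K$, and $K_{\mathcal F}\le\max\{2,K\}$, such that
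$$\operatorname R_T(\mathcal F)\asymp\Psi(T,d,K)\qquad\text{for all }T\ge1.$$

Since $r(d,1)=d$, the case $K=1$ attains the upper bound in Theorem 5. Thus, among classes with dimension $d$ and $\kappa_{\mathcal F}\le K$, both the smallest and the largest minimax regret are determined up to universal constants. With no restriction on projections, we obtain
$$\inf_{\mathcal F:\operatorname L(\mathcal F)=d}\operatorname R_T(\mathcal F)\asymp
\begin{cases}
T,&T\le d,\\
\sqrt{dT},&d\le T\le d^3,\\
d^2,&d^3\le T\le d^4/\log(2d),\\
\sqrt{T\log(2d)},&T\ge d^4/\log(2d).
\end{cases}$$

Theorem 6 is proved in Appendix C. The idea is simplest when $K\ge2^d$. For $\sigma\in\{0,1\}^d$, let $f_\sigma$ output the bit $\sigma_i$ at the $i$-th of $d$ query states, and its own name $\sigma$ at every other state. Answering $N$ queries costs the learner $O(\sqrt{dN})$ regret. However, the stream must enter the query states about $N$ times, so the learner can collect about $N/d$ hits by predicting the most frequent one. Unless the name $\sigma$ has appeared about $N/d$ times, the net regret against $f_\sigma$ is $O(d^2+\sqrt T)$. Only $O(dT/N)$ names can be that frequent, so competing with them separately is cheap. For smaller $K$, we replace the names by the words of a covering code.

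### 4.2 Relations to Online Multiclass Classification

In online classification, every class of dimension $d$ has minimax regret $\Theta(\min\{T,\sqrt{dT}\})$. The next result, proved in Appendix B, gives conditions under which Markovian regret has the same rate.

**Corollary 7 (Classification Rate).** Fix $a\ge1$ and let $1\le d=\operatorname L(\mathcal F)<\infty$. Then $\operatorname R_T(\mathcal F)=\Theta(\min\{T,\sqrt{dT}\})$, with constants depending only on $a$, under any one of these conditions:

- (i) $T\le ad^3$;
- (ii) $K_{\mathcal F}\le ad$;
- (iii) $\kappa_{\mathcal F}\le2^{(1-1/a)d}$.

Conditions (i) and (iii) have the right order. Indeed, $\binom d{\le k}\ge2^k$ for $k\le d$, so $K=2^{d-o(d)}$ gives $r(d,K)=o(d)$. For such $K$, the classes in Theorem 6 have regret $o(\sqrt{dT})$ as $d\to\infty$ and $T/d^3\to\infty$.

On an infinite state space, (iii) allows exponentially large projections. On a finite state space, the linear bound in (ii) cannot be relaxed.

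**Theorem 8 (Finite State Spaces).** For all positive integers $d,K$ with $16d\le K\le d^2$, there is a class $\mathcal F$ on $3d+K$ states with $\operatorname L(\mathcal F)=d$, $K_{\mathcal F}\le K$, and
$$\limsup_{T\to\infty}\frac{\operatorname R_T(\mathcal F)}{\sqrt{dT}}\lesssim\frac1{\sqrt{\log(K/d)}}.$$

The proof, in Appendix D, replaces the names by independent random hashes. Every large subclass then has large projections at most non-query states, which makes returning to the queries slow.

### 4.3 Examples

We now determine the agnostic rates of the three families considered by Raman et al. (2025) in the realizable setting. The proof is in Appendix E.

**Theorem 9 (Linear Systems).** The following hold for all $n,T\ge1$.

- (i) If $\mathcal X=\mathbb Z^n$, $\rho\ge1$, and $\mathcal F=\{x\mapsto Wx:W\in\mathbb Z^{n\times n},\ \operatorname{rank}W\le\rho\}$, then $\operatorname R_T(\mathcal F)\asymp\min\{T,\sqrt{nT}\}$.
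- (ii) If $\mathcal X=\{0,1\}^n$ and $\mathcal F=\{x\mapsto Wx\bmod 2:W\in\mathbb Z^{n\times n}\}$, then $\operatorname R_T(\mathcal F)\asymp\min\{T,\sqrt{nT}\}$.
- (iii) If $\mathcal X=\{0,1\}^n$ and $\mathcal F=\{x\mapsto\mathbb 1\{Wx>0\}:W\in\{0,1\}^{n\times n}\}$, then $\operatorname R_T(\mathcal F)\asymp\min\{T,n\sqrt T\}$.

In (i), the rank governs the realizable mistake bound but has no effect on the agnostic rate.

## 5. Discussion and Future directions

We have found the best possible bounds on Markovian regret in terms of the horizon, the Littlestone dimension, and a bound on the limiting projection size. These parameters do not determine the regret of every individual class, and it remains open to find a combinatorial measure that does. Such a measure must be sensitive to states on which all functions agree. By Theorem 5, adjoining infinitely many common fixed points to any class makes its regret $\Theta(\min\{T,\sqrt{dT}\})$, although the classification problem is unchanged.

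A second question concerns finite state spaces with $K_{\mathcal F}\gg d$. Theorem 8 locates the point at which the classification rate can fail, but we have not determined the optimal dependence on $K_{\mathcal F}$ beyond it.

## References

- N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.
- S. Ashkezari and S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.
- S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- S. Bhaskar. Thicket density. arXiv:1702.03956, 2017.
- N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 27(6):1865–1895, 1999.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- G. Cohen, I. Honkala, S. Litsyn, and A. Lobstein. *Covering Codes*. North-Holland, 1997.
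- A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *COLT*, 2011.
- I. Doron-Arad, I. Mehalel, and E. Mossel. A theory of online learning with autoregressive chain-of-thought reasoning. arXiv:2605.06819, 2026.
- S. Hanneke, S. Moran, V. Raman, U. Subedi, and A. Tewari. Multiclass online learning and uniform convergence. *COLT*, 2023.
- N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.
- V. Raman, U. Subedi, and A. Tewari. The complexity of sequential prediction in dynamical systems. *L4DC*, PMLR 283:124–138, 2025. arXiv:2402.06614.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proof of Lemma 4

We first prove two inequalities for every odd $n\ge1$. The second assumes the hypothesis of part (ii).
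$$10kn\le T\quad\Longrightarrow\quad\operatorname R_T(\mathcal F)\ge k\sqrt{\frac n{32}}-\frac{2kn}{h+1},\tag{1}$$
$$14\beta kn\le T\quad\Longrightarrow\quad\operatorname R_T(\mathcal F)\ge k\sqrt{\frac n{32}}.\tag{2}$$

**The stream.** Fix a set $H$ of $h$ hubs and a depth-$k$ tree shattered by $\mathcal G$. No node of the tree is labeled by a hub. Replace $\mathcal G$ by its $2^k$ leaf functions. The states in $H$ remain hubs, and in case (2) we now have $|\mathcal G(x)|\le\beta(h+1)$ for every $x$.

Draw independent uniform signs $\varepsilon_{j,i}$ for $j\in[k]$ and $i\in[n]$. Let $\sigma_j=\operatorname{sign}(\sum_i\varepsilon_{j,i})$, and let $f^\star$ be the leaf function of the path $\sigma$. Let $u_j$ label the node reached by $\sigma_{<j}$, and let $y_j(-1)$ and $y_j(+1)$ label its outgoing edges. Then $f^\star(u_j)=y_j(\sigma_j)$.

The stream starts at $x_0=u_1$ and runs through $k$ phases. A round $t$ in phase $j$ has one of three types.

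- *Test*, if $x_{t-1}=u_j$. At the $i$-th test of the phase, set $x_t=y_j(\varepsilon_{j,i})$. The phase ends with its $n$-th test.
- *Launch*, if $x_{t-1}\in H$. Draw $x_t$ uniformly from $S_t=\mathcal G(x_{t-1})\cup\{u_j\}$.
- *Return*, otherwise. Draw $x_t$ uniformly from $S_t$, where $S_t=H\cup\{u_j\}$ in case (1) and $S_t=H\cup\{u_j\}\cup\mathcal G(x_{t-1})$ in case (2).

Launches and returns use fresh random seeds, independent of the signs. After phase $k$, set $x_t=f^\star(x_{t-1})$ forever. The learner plays the first $T$ rounds.

**Duration.** Condition on all the signs. Divide the rounds between two consecutive tests into *attempts*. An attempt consists of zero or more returns, until the state lies in $H\cup\{u_j\}$, followed by one launch if that state lies in $H$.

Given the past, each attempt ends at $u_j$ with probability at least $1/2$. Each return lands in $H\cup\{u_j\}$ with probability at least $1/\lambda$, where $\lambda=1$ in case (1) and $\lambda=1+\beta$ in case (2). Between consecutive tests there are therefore, in expectation, at most $2$ launches and $2\lambda$ returns.

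If $\tau$ is the time of the last test, then $\mathbb E[\tau\mid\varepsilon]\le(2\lambda+3)kn\le T/2$ in both cases. Markov's inequality gives
$$\mathbb P(\tau\le T\mid\varepsilon)\ge\tfrac12.\tag{3}$$

**Rounds other than tests.** Let $\Delta_t=\mathbb 1\{f^\star(x_{t-1})=x_t\}-\mathbb 1\{\hat x_t=x_t\}$. The expected regret is at least $\mathbb E\sum_{t\le T}\Delta_t$. After phase $k$, we have $\Delta_t\ge0$.

For a launch or return, condition on all the signs, the past states, and the learner's randomness. The state $x_t$ is uniform on $S_t$, so the learner hits with probability at most $1/|S_t|$. For every launch, and for every return in case (2), we have $f^\star(x_{t-1})\in S_t$. The conditional mean of $\Delta_t$ is then nonnegative. For a return in case (1), it is at least $-1/(h+1)$. The expected number of these returns is at most $2kn$, so they contribute at least $-2kn/(h+1)$ in total.

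**Tests.** Fix $(j,i)$. Let $A$ be the event that this test occurs by time $T$, and let $B$ be the event that $\sum_{i'\ne i}\varepsilon_{j,i'}=0$. Condition on all the seeds, the learner's randomness, and every sign except $\varepsilon_{j,i}$.

The stream before this test does not depend on $\varepsilon_{j,i}$. Hence $A$, the two edge labels, and the learner's prediction are all determined, and the learner hits with probability at most $1/2$. The comparator hits exactly when $\varepsilon_{j,i}=\sigma_j$. On $B$, this has probability $1$. Off $B$, the other signs have a nonzero even sum and determine $\sigma_j$, so it has probability $1/2$.

The event $B$ depends only on the signs. By (3), the expected contribution of this test is at least
$$\frac12\mathbb P(A\cap B)\ge\frac14\mathbb P(B)=\frac14\binom{n-1}{(n-1)/2}2^{-(n-1)}\ge\frac1{4\sqrt{2n}}.$$
The last step is immediate for $n=1$, and otherwise follows from $\binom{2m}m4^{-m}\ge1/(2\sqrt m)$. Summing over the $kn$ tests proves (1) and (2).

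**Choice of parameters.** We always have $\operatorname R_T(\mathcal F)\ge1/2$: start at a state where two functions differ, and follow one of them chosen uniformly at random. Put $T'=T/10$ for part (i) and $T'=T/(14\beta)$ for part (ii). If $T'<1$, the bound $1/2$ suffices.

If $1\le T'<k$, apply (1) or (2) with $n=1$ and with $\lfloor T'\rfloor$ in place of $k$. The hypotheses still hold at this smaller depth. Since $1/\sqrt{32}>2/23$, the regret is $\gtrsim T'$ in both cases.

Suppose now that $T'\ge k$. For $z\ge1$, the largest odd integer not exceeding $z$ is at least $z/3$. For part (ii), take this integer $n$ with $z=T'/k$. Then (2) gives regret $\gtrsim\sqrt{kT'}$. For part (i), use $z=\min\{T'/k,(h+1)^2/512\}$, which is at least $1$. The subtracted term in (1) is then at most half of the first term, so the regret is $\gtrsim k\sqrt n\gtrsim\min\{\sqrt{kT},kh\}$. $\blacksquare$

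## Appendix B. Proofs of Theorem 5 and Corollary 7

**Proof (of the upper bound in Theorem 5).** The main theorem of Ashkezari and Ben-David (2026) states that, for arbitrary instance and label spaces, a class of Littlestone dimension $d<\infty$ has a randomized online classifier with expected regret $\lesssim\min\{T,\sqrt{dT}\}$ on every sequence of $T$ labeled instances. As in Raman et al. (2025), run this classifier on the pairs $(x_{t-1},x_t)$. $\blacksquare$

**Proof (of the lower bound in Theorem 5).** Fix a shattered tree of depth $d$, and let $\mathcal F_0$ be its set of leaf functions. The node labels along any path are distinct, because the leaf functions below a node agree at its ancestors but disagree at the node itself.

Choose a node at depth $h=\lfloor d/2\rfloor$, and let $\mathcal G$ consist of the leaf functions below it. Then $\operatorname L(\mathcal G)\ge d-h$, and the $h$ ancestors of the node give $h$ distinct hubs of $\mathcal G$. For $d\ge44$, Lemma 4(i) yields
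$$\operatorname R_T(\mathcal F)\gtrsim\min\{T,\sqrt{dT},d^2\}.\tag{4}$$
For $d<44$, this follows from $\operatorname R_T(\mathcal F)\ge1/2$.

Next, take $k=\min\{d-h,\ 1+\lfloor\log(h+1)\rfloor\}$. Then $k\gtrsim\log(2d)$ and $2^k\le2(h+1)$. Lemma 4(ii) with $\beta=2$ gives
$$\operatorname R_T(\mathcal F)\gtrsim\min\{T,\sqrt{T\log(2d)}\}.\tag{5}$$

Finally, put $r=r(d,\kappa_{\mathcal F})$. We claim that
$$\operatorname R_T(\mathcal F)\gtrsim\min\{T,\sqrt{rT}\}.\tag{6}$$
We may assume $r\ge1$, so that $\kappa_{\mathcal F}<\infty$. Each state $x$ partitions $\mathcal F_0$ according to the value of $f(x)$. For infinitely many states, this partition has at most $\kappa_{\mathcal F}$ blocks. Since $\mathcal F_0$ is finite, one such partition occurs at infinitely many states. Its largest block $\mathcal G'$ has infinitely many hubs and satisfies $|\mathcal G'|\ge2^d/\kappa_{\mathcal F}$.

We now use the tree version of the Sauer–Shelah lemma (Bhaskar, 2017): a set of leaf functions of a depth-$d$ tree that has Littlestone dimension at most $k$ has at most $\binom d{\le k}$ elements. The usual induction works for arbitrary labels. The case $d=0$ is clear. If the set lies on one side of the root, apply the induction hypothesis there. Otherwise $k\ge1$, and one side has dimension at most $k-1$, since two sides of dimension $k$ would shatter a tree of depth $k+1$. The size is then at most $\binom{d-1}{\le k}+\binom{d-1}{\le k-1}=\binom d{\le k}$.

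It follows that $\operatorname L(\mathcal G')\ge r$. Lemma 4(ii), with $k=r$, $2^r$ hubs, and $\beta=1$, proves (6). The sum of the right-hand sides of (4), (5), and (6) is at least $\Psi(T,d,\kappa_{\mathcal F})$. $\blacksquare$

**Proof (of Corollary 7).** Only the lower bounds need proof. Under (i), we have $d^2\ge\sqrt{dT/a}$, so (4) suffices. Under (ii), apply Lemma 4(ii) to the subclass $\mathcal G$ above, with $k=d-h$ and $\beta=2a$. Under (iii), we have $r\ge1$ and
$$2^{d/a}\le\binom d{\le r}\le(ed/r)^r.$$
Since $z\log(e/z)\to0$ as $z\to0$, the ratio $r/d$ is at least a positive constant depending only on $a$. Now apply (6). $\blacksquare$

## Appendix C. Proof of Theorem 6

If $K=\infty$, replace it by $2^d$. This leaves $r:=r(d,K)$ unchanged.

### C.1 The class

We need a code $C\subseteq\{0,1\}^d$ with $|C|\le K$ whose Hamming balls of some radius $s$ cover the cube, where
$$s\le d\qquad\text{and}\qquad s\lesssim r+\log(2d).$$
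We use the standard random covering argument (see Cohen et al., 1997). Put $s_0=r+\lceil\log d\rceil$. If $s_0>d/3$, take a single codeword and $s=d$.

Otherwise, take $s=s_0$. For $j+1\le d/3$, we have $\binom d{j+1}\ge2\binom dj$, and hence $\binom d{\le j+1}\ge2\binom d{\le j}$. Thus $K\binom d{\le s}\ge d2^d$. If we draw $K$ independent uniform centers, each point is uncovered with probability at most $e^{-d}<2^{-d}$. Some choice of centers therefore covers the cube.

For each $\sigma\in\{0,1\}^d$, fix a codeword $c(\sigma)$ within distance $s$ of $\sigma$. Let $\mathcal X$ be the disjoint union of $Q=\{q_1,\ldots,q_d\}$, $\{b_0,b_1\}$, $C$, and $\mathbb N$. Define
$$f_\sigma(q_i)=b_{\sigma_i},\qquad f_\sigma(x)=c(\sigma)\quad\text{for }x\notin Q,$$
and let $\mathcal F=\{f_\sigma:\sigma\in\{0,1\}^d\}$.

This class has $2^d$ elements and realizes every binary pattern on $Q$, so $\operatorname L(\mathcal F)=d$. Also $\kappa_{\mathcal F}\le K$ and $K_{\mathcal F}\le\max\{2,K\}$. Theorem 5 gives $\operatorname R_T(\mathcal F)\gtrsim\Psi(T,d,K)$. It remains to construct a matching learner.

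### C.2 The learner

We use two standard algorithms.

*Gradient ascent* (Zinkevich, 2003). Let $W$ be a closed convex subset of a Hilbert space with diameter at most $D$. Suppose there are at most $n$ affine rewards, with gradients $g_t$ of norm at most $1$. Projected gradient ascent with step $\eta=D/\sqrt n$ has regret at most $D\sqrt n$ against every $w\in W$, **on every interval of rounds**. This is trivial for $D=0$. Otherwise it follows by summing
$$\langle g_t,w-w_t\rangle\le\frac{\|w-w_t\|^2-\|w-w_{t+1}\|^2}{2\eta}+\frac\eta2.$$

*Exponential weights* (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $m$ experts, rewards in $[0,1]$, and at most $n$ rounds, its expected regret is at most $\sqrt{(n/2)\ln m}$.

Call round $t$ *outer* if $x_{t-1}\notin Q$. Call it *answered* if $x_{t-1}\in Q$ and $x_t\in\{b_0,b_1\}$. No function in $\mathcal F$ hits on any other round, so the other rounds cannot increase the regret. Let $N_t(y)$ be the number of outer rounds $t'\le t$ with $x_{t'}=y$.

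**Outer rounds.** Run gradient ascent with $n=T$ on
$$W=\Big\{p\in\ell^2(\mathcal X):\ p\ge0,\ \sum_yp(y)\le1\Big\},$$
using the reward $p(x_t)$. This set is closed and convex, with diameter $\sqrt2$. Predict according to the current vector, assigning any unused probability arbitrarily. On the outer rounds of any time interval, the regret against every constant prediction is at most $\sqrt{2T}$.

**Rounds starting in $Q$.** Number the answered rounds $1,2,\ldots$. For $j\ge0$, epoch $j$ consists of those numbered $2^j,\ldots,2^{j+1}-1$. Put $t_0=0$, and for $j\ge1$ let $t_j$ be the time of answered round $2^j-1$. At time $t_j$, the learner prepares epoch $j$ by forming the list
$$C_j=\{c\in C:\ N_{t_j}(c)\ge2^j/(2d)\}.$$
We have $C_0=\emptyset$ and $|C_j|\le2dT/2^j$.

The learner then starts $1+|C_j|$ new copies of gradient ascent, each with $n=2^j$. One runs on $[0,1]^d$. For each $c\in C_j$, another runs on $\{w\in[0,1]^d:\|w-c\|_2\le\sqrt s\}$. At $q_i$, a vector $w$ predicts $b_1$ with probability $w_i$ and $b_0$ otherwise. On an answered round, its hit probability is affine in $w$, with a gradient of norm $1$.

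Whenever the current state is in $Q$, the learner combines the most recently prepared copies using exponential weights with $n=2^j$. The weights and the copies are updated only on answered rounds.

### C.3 The regret

Fix a stream and a comparator $f_\sigma$, and write $c=c(\sigma)$. Let $J$ be the largest index such that $2^J\le T$, epoch $J$ is prepared, and $c\notin C_J$. It exists because $C_0=\emptyset$.

**Answered rounds.** Every nonempty epoch has $j\le j_{\max}:=\lfloor\log T\rfloor$. Substituting $i=j_{\max}-j$, the total regret of exponential weights is at most
$$\sum_{j=0}^{j_{\max}}\sqrt{2^j\ln(1+2dT/2^j)}\le\sum_{i\ge0}\sqrt{T2^{-i}(i+3)\ln(2d)}\lesssim\sqrt{T\log(2d)}.$$
In an epoch $j\le J$, the copy on $[0,1]^d$ has regret at most $\sqrt{d2^j}$ against $f_\sigma$. In a nonempty epoch $j>J$, we have $c\in C_j$. The domain of the corresponding copy contains $\sigma$, so its regret is at most $2\sqrt{s2^j}$. Summing the geometric series, the regret on answered rounds is at most
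$$4\sqrt{d2^J}+O\Big(\sqrt{T(s+\log(2d))}\Big).\tag{7}$$

**Outer rounds.** Between two consecutive answered rounds, some outer round enters $Q$. Hence some $q\in Q$ has $N_{t_J}(q)\ge(2^J-2)/d$. On the other hand, $c\notin C_J$ means that $N_{t_J}(c)<2^J/(2d)$.

Compare the learner with the constant prediction $q$ up to time $t_J$, and with the constant prediction $c$ afterwards. Its expected number of outer hits is at least
$$N_{t_J}(q)+N_T(c)-N_{t_J}(c)-2\sqrt{2T}.$$
The comparator has exactly $N_T(c)$ outer hits. The regret on outer rounds is therefore at most
$$-\frac{2^J}{2d}+2+2\sqrt{2T}.\tag{8}$$

By the AM–GM inequality and $2^J\le T$,
$$4\sqrt{d2^J}-\frac{2^J}{2d}\le\min\{8d^2,\,4\sqrt{dT}\}.$$
Adding (7) and (8), the total regret is
$$\lesssim\min\{d^2,\sqrt{dT}\}+\sqrt{T(s+\log(2d))}.$$
It is also at most $T$. Since $s\le d$ and $s\lesssim r+\log(2d)$, it is $\lesssim\Psi(T,d,K)$. $\blacksquare$

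## Appendix D. Proof of Theorem 8

**The class.** Put
$$\lambda=K/d\ge16,\qquad\ell=\sqrt{Kd},\qquad\nu=\lceil4d/\log\lambda\rceil\le d,\qquad m=4K.$$
Let $\mathcal X$ be the disjoint union of $Q=\{q_1,\ldots,q_d\}$, $\{a_{i,b}:i\in[d],b\in\{0,1\}\}$, and $[K]$. For $\sigma\in\{0,1\}^d$, set $f_\sigma(q_i)=a_{i,\sigma_i}$. Draw all the values $f_\sigma(x)$ with $x\notin Q$ independently and uniformly from $[K]$. The resulting class $\mathcal F$ has $\operatorname L(\mathcal F)=d$ and $K_{\mathcal F}\le K$.

With positive probability, it has the following property:

> **(P)** For every $V\subseteq\mathcal F$ with $|V|\ge m$, fewer than $\nu$ states $x\notin Q$ satisfy $|V(x)|\le\ell$.

Indeed, a violation gives $\nu$ states, a subset of $[K]$ of size at most $\ell$ for each of them, and $m$ functions whose values lie in these subsets. Since $|\mathcal X|\le2K$ and $\ell/K=\lambda^{-1/2}$, the probability of a violation is at most
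$$2^{2K}\,2^{K\nu}\,2^{dm}\,\lambda^{-\nu m/2}.$$
The quantity $\frac{\nu m}4\log\lambda$ is at least $dm$ and at least $4K\nu$, so this probability is less than $1$. Fix a class satisfying (P), and take $T\ge2^{4d}$.

**Reduction to martingales.** The game is finite. By von Neumann's minimax theorem, there is a random stream for which
$$\operatorname R_T(\mathcal F)=\mathbb E\max_{f\in\mathcal F}\sum_{t=1}^T\big(\mathbb 1\{f(x_{t-1})=x_t\}-p_t^\star\big).$$
Here $p_t$ is the law of $x_t$ given $x_{<t}$, and $p_t^\star=\max_yp_t(y)$. Write each summand as $\xi_t(f)-\delta_t(f)$, where
$$\xi_t(f)=\mathbb 1\{f(x_{t-1})=x_t\}-p_t(f(x_{t-1})),\qquad\delta_t(f)=p_t^\star-p_t(f(x_{t-1}))\ge0.$$
The $\xi_t(f)$ are martingale differences bounded by $1$ in absolute value, with conditional variances at most $p_t(f(x_{t-1}))$.

Let $V_t=\{f:\sum_{t'\le t}\delta_{t'}(f)\le T^{3/4}\}$. These sets decrease with $t$, and $V_t$ is determined by $x_{<t}$. By definition,
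$$\sum_{t=1}^T\sum_{f\in V_t}\delta_t(f)\le2^dT^{3/4}\le T.\tag{9}$$
For $f\notin V_T$, apply $z-T^{3/4}\le z^2/(4T^{3/4})$ to $z=\sum_t\xi_t(f)$, whose second moment is at most $T$. With an empty maximum read as zero, this gives
$$\operatorname R_T(\mathcal F)\le\mathbb E\max_{f\in V_T}\Big|\sum_t\xi_t(f)\Big|+2^dT^{1/4}.\tag{10}$$

We use a standard maximal inequality. Suppose $I_t\in\{0,1\}$ and $v_t\ge0$ are determined by $x_{<t}$, and that $v_t$ bounds the conditional variance of every $\xi_t(f)$ whenever $I_t=1$. For a fixed nonempty $V\subseteq\mathcal F$ and $0<\theta\le1$,
$$\mathbb E\max_{f\in V}\Big|\sum_tI_t\xi_t(f)\Big|\le\frac{\ln(2|V|)}\theta+\theta\,\mathbb E\sum_tI_tv_t.\tag{11}$$
To see this, note that $e^z\le1+z+z^2$ for $|z|\le1$. Hence each variable $\exp(\pm\theta\sum_tI_t\xi_t(f)-\theta^2\sum_tI_tv_t)$ has mean at most $1$. Sum over $f$ and the two signs, and apply Jensen's inequality.

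Call round $t$ *late* if $|V_t|<m$, and *early* otherwise. For an early round, define
$$U_t=\{x\notin Q:|V_t(x)|\le\ell\},\qquad Z_t=U_t\cup\{q_i:a_{i,0}\in U_t\text{ or }a_{i,1}\in U_t\}.$$
These sets increase with $t$. By (P), $|U_t|<\nu$ and $|Z_t|<2\nu$. We split the sum in (10) into three kinds of rounds. The kind of round $t$ is determined by $x_{<t}$.

**Late rounds.** Condition on the history before the first late round $\tau$, if there is one. Since $V_T\subseteq V_\tau$, we may apply (11) with $V=V_\tau$, $v_t=1$, and $\theta=\sqrt{\ln(2m)/T}$. (If $V_\tau$ is empty, there is nothing to bound.) These rounds contribute at most $2\sqrt{T\ln(2m)}$.

**Early rounds with $x_{t-1}\in Z_t$.** Summing over these rounds only, define the matrix
$$M(x,y)=\sum_t\mathbb 1\{x_{t-1}=x\}\big(\mathbb 1\{x_t=y\}-p_t(y)\big).$$
Orthogonality of martingale increments gives $\mathbb E\|M\|_{\mathrm F}^2\le T$. The matrix has at most $2\nu$ nonzero rows, so $|\sum_xM(x,f(x))|\le\sqrt{2\nu}\,\|M\|_{\mathrm F}$ for every $f$. These rounds contribute at most $\sqrt{2\nu T}$.

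**Early rounds with $x_{t-1}\notin Z_t$.** First suppose $x_{t-1}\notin Q$, and set $v_t=p_t^\star$. The set $V_t(x_{t-1})$ has more than $\ell$ elements. Choosing one function for each element gives
$$1\ge\ell p_t^\star-\sum_{f\in V_t}\delta_t(f).$$
By (9), the sum of $p_t^\star$ over these rounds is at most $2T/\ell$.

Next suppose $x_{t-1}=q_i$, and set $v_t=p_t(a_{i,0})+p_t(a_{i,1})$. Let $Y_t=Q\cup U_t$. Call an early round an *exit* if $x_{t-1}\in Y_t$ and $x_t\notin Y_t$, and an *entry* if $x_{t-1}\notin Y_t$ and $x_t\in Y_t$. Since $q_i\notin Z_t$, the value $v_t$ is at most the conditional probability of an exit.

Between two consecutive exits, either there is an entry or $Y_t$ grows. It grows at most $\nu-1$ times, so the number of exits is at most $\nu$ plus the number of entries. An entry can occur only when $x_{t-1}\notin Q\cup Z_t$, and it then has conditional probability at most $|Y_t|p_t^\star\le2dp_t^\star$. The expected number of entries is thus at most $4dT/\ell$.

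Over all rounds of this third kind, we obtain
$$\mathbb E\sum_tv_t\le\frac{2T}\ell+\nu+\frac{4dT}\ell\le\frac{6dT}\ell.$$
Apply (11) with $V=\mathcal F$ and $\theta=\sqrt{\ell/T}$. These rounds contribute at most $7d\sqrt{T/\ell}=7\lambda^{-1/4}\sqrt{dT}$.

Substituting the three estimates into (10) gives
$$\limsup_{T\to\infty}\frac{\operatorname R_T(\mathcal F)}{\sqrt{dT}}\le2\sqrt{\frac{\ln(8K)}d}+\sqrt{\frac{2\nu}d}+7\lambda^{-1/4}.$$
Since $K\le d^2$ and $16\le\lambda\le d$, each term is $\lesssim1/\sqrt{\log\lambda}$. $\blacksquare$

## Appendix E. Proofs for Linear Systems

**Proof (of (i) and (ii) in Theorem 9).** The node labels along a path of a shattered tree are linearly independent, over $\mathbb Q$ in (i) and over $\mathbb F_2$ in (ii). Otherwise, the values at the ancestors of some node would determine the value at that node. Thus $\operatorname L(\mathcal F)\le n$, and Theorem 5 gives the upper bounds.

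For the lower bounds, consider $\mathcal G=\{x\mapsto\langle w,x\rangle e_1:w\in\{0,1\}^n\}$, reduced modulo $2$ in (ii). This subclass realizes every binary pattern on $e_1,\ldots,e_n$, so $\operatorname L(\mathcal G)=n$. In (i), its projection at each multiple of $e_1$ has at most two elements. Hence $r(n,\kappa_{\mathcal G})\ge r(n,2)\ge(n-1)/2$, and Theorem 5 applies. In (ii), we have $K_{\mathcal G}\le2$, and Corollary 7(ii) applies. $\blacksquare$

**Proof (of (iii) in Theorem 9).** Since $1\le\operatorname L(\mathcal F)\le\log|\mathcal F|\le n^2$, Theorem 5 gives the upper bound, and also the lower bound when $n\le2$.

For $n\ge3$, let $m=\lfloor n/3\rfloor$, and let $\mathcal G$ be the subclass given by the matrices
$$W=\begin{pmatrix}A&\mathbf 1\mathbf 1^\top-I_m&0\\0&0&0\end{pmatrix},\qquad A\in\{0,1\}^{m\times m}.$$
For $i,j\in[m]$, the output at $e_j+e_{m+i}$ has $i$-th coordinate $A_{ij}$, and its other coordinates do not depend on $A$. Therefore $\operatorname L(\mathcal G)\ge m^2$.

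Only the first $m$ output coordinates can be nonzero, so $K_{\mathcal G}\le2^m$. Each of the $2^m$ states supported on the last $m$ coordinates is mapped to zero, and is thus a hub. Lemma 4(ii), with $k=m^2$ and $\beta=1$, gives $\operatorname R_T(\mathcal F)\gtrsim\min\{T,n\sqrt T\}$. $\blacksquare$
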